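\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\let\vec\mathbf
\newcommand{\rs}{r_{\text{safe}}}

\title{\LARGE \bf A Direct Counting Proof of Safety for\\
Egocentric Conformal Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive conformal prediction allows a robot to plan with unreliable forecasts
and still limit its collision rate. For model predictive control with egocentric
conformal prediction (ECP-MPC), Shin, Lee, and Yang proved that a controller that
remains feasible has a long-run safety rate of at least $1-n_u\alpha$, where
$n_u$ is the number of control inputs and $\alpha$ is the target miscoverage
level. However, their proof passes through a coverage theorem, which in turn
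needs a uniform bound on the adaptive parameters under delayed feedback. We give
a proof that needs neither. The controller can apply an input only when the
parameter of that input is nonnegative. Writing this condition down once, at the
last use of the input that ends in a collision, bounds all of its collisions.
The proof consists of two chains of inequalities, uses no auxiliary result, and
gives the full theorem on every sample path. A separate example shows that the
factor $n_u$ cannot be reduced.
\end{abstract}

\section{Introduction}

A robot moving through a crowd must commit to its next position before it learns
where the pedestrians will be. \emph{Conformal prediction} (CP)~\cite{vovk}
converts past forecast errors into safety margins that a model predictive control
(MPC) scheme can enforce~\cite{lindemann}. When the errors drift over time,
\emph{adaptive conformal prediction} (ACP)~\cite{gibbs} retunes the margins
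online, which limits the long-run frequency of collisions~\cite{dixit}. To make
the margins less conservative, Shin, Lee, and Yang~\cite{shin} developed ECP-MPC,
in which each candidate plan has its own margins. Their main
theorem~\cite[Theorem~1]{shin} states that the closed loop is asymptotically
$(1-n_u\alpha)$-safe, provided that the MPC problem is always feasible.

The established route to such guarantees is that of Gibbs and
Cand\`es~\cite[Lemma~4.1 and Proposition~4.1]{gibbs}: show that the adaptive
parameter stays bounded at all times, and then sum its update rule. The first
step has been carried out by induction on the cumulative
error~\cite[Proposition~2]{pid} and, in a one-sided form for decision losses, by
a contradiction at the first violation~\cite[Lemma~1.1]{lekeufack}. Delayed
feedback complicates this step, because the parameter keeps moving after it has
crossed its threshold. The delay is handled in~\cite{shin} by an analysis of
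excursions and, for a different update rule, in~\cite{halabi} by a decomposition
into interleaved undelayed recursions. The shortest treatment of a delayed
navigation loop that we know is that of Guo et
al.~\cite[Proposition~1 and Theorem~1]{guo}. It concerns another controller and
bounds the overshoot by a one-sided induction, which could also be adapted to
ECP-MPC. All of these proofs maintain an invariant, using the fact that a
parameter that has moved too far is pushed back.

We show that the safety theorem for ECP-MPC needs no such invariant. An input
with a negative parameter has an infinite margin, so the MPC does not select it.
Hence the feasibility hypothesis already provides a lower bound on the parameter
whenever the input is applied, and one such time per input is enough. The
parameter bound, the coverage theorem, and the union bound over confidence sets
all drop out of the proof.

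The remaining ingredients are not ours. Summing the update rule is due
to~\cite{gibbs}, and the observation that a collision forces a miscoverage is used
in~\cite{dixit,shin}. Bounding the losses of decisions directly, without a
coverage statement, is the viewpoint of~\cite{lekeufack}. Counting the uses of an
action by examining the last one is a familiar device in the analysis of bandit
algorithms; see, e.g., \cite[Chapter~1]{slivkins}. Our contributions are the
observation that this device, together with feasibility, replaces the stability
analysis, and an example showing that the resulting rate is exact.

Section~\ref{sec:setup} fixes the navigation model. Section~\ref{sec:review}
recalls ECP-MPC and its original analysis. Section~\ref{sec:main} contains the
complete proof of the safety theorem and states the tightness result, which is
proved in Appendix~\ref{app:tight}.

\section{The Setup}\label{sec:setup}

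\subsection{Notations}

We write $\mathbb{I}[\cdot]$ for an indicator, $[a]_+=\max(a,0)$, and
$d(\vec{x},\vec{Y})=\min_{\vec{y}\in\vec{Y}}\|\vec{x}-\vec{y}\|_2$ for a finite
nonempty set $\vec{Y}$. For real numbers $a_1,\ldots,a_M$ and any
$p\in\mathbb{R}$, let
\[
\mathsf{Quantile}_p(a_1,\ldots,a_M)\coloneqq
\inf\Bigl\{a\in\mathbb{R}:\frac1M\sum_{k=1}^M\mathbb{I}[a_k\le a]\ge p\Bigr\}.
\]
This equals $+\infty$ for $p>1$ and $-\infty$ for $p\le0$.

\subsection{Navigation among Moving Obstacles}

We use the model of~\cite{shin}. The vehicle moves in $\mathcal{X}=\mathbb{R}^2$
according to $\vec{x}_{t+1}=f_r(\vec{x}_t,\vec{u}_t)$, with inputs from
$\mathcal{U}=\{\vec{u}^1,\ldots,\vec{u}^{n_u}\}$. The finitely many obstacles
occupy the positions $\vec{Y}_t$ at time $t$. For a given $\rs>0$, the safe set is
\[
\mathcal{S}_t\coloneqq\{\vec{x}\in\mathcal{X}:d(\vec{x},\vec{Y}_t)\ge\rs\},
\]
and a \emph{collision} occurs at time $t$ if $\vec{x}_t\notin\mathcal{S}_t$. At
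time $t$, a predictor supplies forecasts
$\vec{Y}_{t+1|t},\ldots,\vec{Y}_{t+N|t}$. Both the predictor and the random
process $\{\vec{Y}_t\}$ are arbitrary; in particular, the obstacles may react to
the vehicle. Control starts at $t=0$, and negative time indices refer to data
collected beforehand.

\section{Egocentric CP for Navigation}\label{sec:review}

\subsection{Brief Review of ECP-MPC}

The one-step egocentric score of a position $\vec{x}$ at time $t$ is the amount
by which the forecast overstated its clearance:
\[
s_t(\vec{x})\coloneqq\bigl[d(\vec{x},\vec{Y}_{t|t-1})-d(\vec{x},\vec{Y}_t)\bigr]_+ .
\]
Each input index $\phi\in\{1,\ldots,n_u\}$ has a successor state
$\vec{x}^\phi_{t+1|t}\coloneqq f_r(\vec{x}_t,\vec{u}^\phi)$ and an ACP parameter
$\beta^\phi_t\in\mathbb{R}$, written $\alpha^\phi_{t+1|t}$ in~\cite{shin}. Its
margin is computed from the last $M$ scores of the successor state:
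\begin{equation}\label{eq:margin}
\mathsf{R}^\phi_{t+1|t}\coloneqq\mathsf{Quantile}_{1-\beta^\phi_t}
\bigl(s_{t-M+1}(\vec{x}^\phi_{t+1|t}),\ldots,s_t(\vec{x}^\phi_{t+1|t})\bigr).
\end{equation}
In particular, the margin is $+\infty$ if $\beta^\phi_t<0$.\footnote{In
\cite[Appendix~B]{shin} it is also taken to be $+\infty$ at $\beta^\phi_t=0$. Our
proofs hold under either convention.} Given $\alpha\in(0,1)$ and $\gamma>0$, the
parameters of all inputs, applied or not, are updated for $t\ge0$ by
\begin{equation}\label{eq:update}
\beta^\phi_{t+1}=\beta^\phi_t+\gamma(\alpha-e^\phi_t),\qquad
e^\phi_{t+1}\coloneqq
\mathbb{I}\bigl[s_{t+1}(\vec{x}^\phi_{t+1|t})>\mathsf{R}^\phi_{t+1|t}\bigr].
\end{equation}
Here $e^\phi_{t+1}$ is the miscoverage indicator
$\mathbb{I}[\vec{Y}_{t+1}\notin\mathsf{C}^\phi_{t+1|t}]$ of~\cite{shin}. We allow
any initial values $\beta^\phi_0\in\mathbb{R}$ and $e^\phi_0\in\{0,1\}$. The
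feedback is delayed: the outcome of the margin issued at time $t$ first affects
$\beta^\phi_{t+2}$.

A plan $\boldsymbol{\phi}\in\{1,\ldots,n_u\}^N$ determines inputs
$\vec{u}^{\boldsymbol{\phi}}_{t+i|t}$ and states
$\vec{x}^{\boldsymbol{\phi}}_{t+i|t}$ starting from $\vec{x}_t$. Its margin
$\mathsf{R}^{\boldsymbol{\phi}}_{t+1|t}$ is the margin~\eqref{eq:margin} of its
first input. The margins for $i\ge2$ are built in the same way from $i$-step
forecasts, and their values will play no role. For a stage cost $\ell$ and a
terminal cost $\ell_f$, ECP-MPC solves\footnote{The final display of this problem
in~\cite{shin} prints $\vec{Y}_{t+i}$, which is unknown at time $t$. We use the
forecast $\vec{Y}_{t+i|t}$, as does the proof given there. We impose the
constraints for $1\le i\le N$, the range for which margins are defined. Further
constraints would not affect Theorem~\ref{thm:safety}.}
\begin{equation}\label{eq:mpc}
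\begin{split}
\min_{\boldsymbol{\phi}}\quad&\sum_{i=0}^{N-1}
\ell\bigl(\vec{x}^{\boldsymbol{\phi}}_{t+i|t},\vec{u}^{\boldsymbol{\phi}}_{t+i|t}\bigr)
+\ell_f\bigl(\vec{x}^{\boldsymbol{\phi}}_{t+N|t}\bigr)\\
\text{s.t.}\quad&
d\bigl(\vec{x}^{\boldsymbol{\phi}}_{t+i|t},\vec{Y}_{t+i|t}\bigr)\ge
\rs+\mathsf{R}^{\boldsymbol{\phi}}_{t+i|t},\quad 1\le i\le N,
\end{split}
\end{equation}
and applies the first input of a minimizer.

\subsection{The Coverage-Based Analysis}

The proof in~\cite{shin} has three stages. First, the parameters are confined to
a fixed interval. For this, the times at which a parameter is nonpositive are
split into excursions, short and long excursions are treated separately, and a
symmetric argument handles the upper end. Second, summing~\eqref{eq:update} shows
that the miscoverage frequency of each input converges to $\alpha$. Third, a
union bound over the $n_u$ confidence sets turns coverage into safety.

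Most of the effort goes into the first stage. Yet safety does not depend on an
upper bound for the parameters, and the lower bound only restricts a parameter
while it is negative, when its input cannot be applied anyway. This suggests
examining a parameter only at times when its input is used.

\section{Safety by Direct Counting}\label{sec:main}

\subsection{The Safety Guarantee}

The following is \cite[Theorem~1]{shin}, together with a finite-time form.

\begin{theorem}\label{thm:safety}
Let $b\coloneqq\max_\phi[\beta^\phi_0]_+$. On every sample path on
which~\eqref{eq:mpc} is feasible for all $t\ge0$, the closed loop satisfies
\begin{equation}\label{eq:finite}
\sum_{t=1}^{T}\mathbb{I}[\vec{x}_t\notin\mathcal{S}_t]\le
n_u\Bigl(\alpha T+\frac{b}{\gamma}+2\Bigr)\quad\text{for all }T\ge1,
\end{equation}
and consequently
\begin{equation}\label{eq:asymptotic}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb{I}[\vec{x}_t\in\mathcal{S}_t]
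\ge1-n_u\alpha .
\end{equation}
In particular, \eqref{eq:asymptotic} holds with probability $1$ if feasibility does.
\end{theorem}

\begin{proof}
Fix $T$ and $\phi$. Let $K$ be the set of times $t\in\{0,\ldots,T-1\}$ with
$\vec{u}_t=\vec{u}^\phi$ and $\vec{x}_{t+1}\notin\mathcal{S}_{t+1}$. For
$t\in K$ we have $\vec{x}_{t+1}=\vec{x}^\phi_{t+1|t}$, so the constraint $i=1$
of~\eqref{eq:mpc} and the collision give
\[
\mathsf{R}^\phi_{t+1|t}\le d(\vec{x}_{t+1},\vec{Y}_{t+1|t})-\rs
< d(\vec{x}_{t+1},\vec{Y}_{t+1|t})-d(\vec{x}_{t+1},\vec{Y}_{t+1})
\le s_{t+1}(\vec{x}_{t+1}).
\]
Thus $e^\phi_{t+1}=1$. Also $\beta^\phi_t\ge0$, because the margin is not $+\infty$.

If $K$ is nonempty, let $\tau\coloneqq\max K$. All but at most two $t\in K$
satisfy $t+1\le\tau-1$, so~\eqref{eq:update} yields
\[
0\le\beta^\phi_\tau
=\beta^\phi_0+\gamma\Bigl(\alpha\tau-\sum_{k=0}^{\tau-1}e^\phi_k\Bigr)
\le b+\gamma\bigl(\alpha T-|K|+2\bigr).
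\]
Hence $|K|\le\alpha T+b/\gamma+2$, which also holds if $K$ is empty. Adding over
the $n_u$ inputs gives~\eqref{eq:finite}. Dividing by $T$ and letting
$T\to\infty$ gives~\eqref{eq:asymptotic}, since time $0$ contributes at most one
further collision.
\end{proof}

\noindent\textbf{\textit{Remark.}} The proof does not establish the usual
parameter bound implicitly. Of the feedback, it uses only that $e^\phi_t\ge0$ and
that a collision is reported to the input that preceded it. It never uses that an
infinite margin produces $e^\phi_{t+1}=0$, which is the restoring force behind the
earlier arguments. For example, suppose that the feedback of one input is stuck
at $1$. Its parameter then tends to $-\infty$, and its true miscoverage frequency
tends to $0$. Both the parameter bound and the coverage identity
of~\cite[Proposition~2]{shin} fail, while the proof above applies unchanged as
long as~\eqref{eq:mpc} remains feasible.

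\subsection{Tightness of the Guarantee}

The remark following \cite[Theorem~1]{shin} attributes the factor $n_u$ to the
union bound, and suggests that nearby successor states should have strongly
correlated scores. This may well be so for typical data. The count above
indicates what happens in the worst case: each input gains an allowance of
$\alpha$ collisions per step, even while it is idle, and a vehicle that cycles
through its inputs can spend all $n_u$ allowances. The next result, which is not
needed for Theorem~\ref{thm:safety}, confirms this.

\begin{proposition}\label{prop:tight}
Let $n_u\ge2$, $0<\alpha\le1/n_u$, and $\varepsilon>0$. There is a deterministic
instance of ECP-MPC in which~\eqref{eq:mpc} is always feasible, all successor
states lie in a disk of radius $\varepsilon$, and
\[
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb{I}[\vec{x}_t\in\mathcal{S}_t]
=1-n_u\alpha .
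\]
\end{proposition}

The instance is constructed in Appendix~\ref{app:tight}.

\section{Conclusions and Future Work}

The safety guarantee of ECP-MPC follows from the sign of each ACP parameter at a
single time, and that sign is supplied by the MPC constraint. No analysis of
coverage or of the stability of the parameters is required, and the rate
$1-n_u\alpha$ is the best possible under the stated hypothesis. As
in~\cite{shin}, feasibility is assumed and not proved. It would be useful to find
conditions on the obstacle motion that ensure feasibility, or under which the
factor $n_u$ can be lowered.

\appendix

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Write $n=n_u$ and $r=\rs$, and label the inputs by $\phi\in\{0,\ldots,n-1\}$,
with superscripts read modulo $n$. Choose distinct unit vectors
$\vec{v}^\phi\in\mathbb{R}^2$ and set
\[
\vec{u}^\phi=\varepsilon\vec{v}^\phi,\qquad
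\vec{z}^\phi=(r+\varepsilon)\vec{v}^\phi,\qquad
f_r(\vec{x},\vec{u})=\vec{u},\qquad\vec{x}_0=\vec{u}^0 .
\]
Then $\|\vec{u}^\phi-\vec{z}^\phi\|_2=r$ and
$\|\vec{u}^\phi-\vec{z}^\psi\|_2>r$ for $\psi\ne\phi$. Fix $\delta\in(0,r)$ such
that all of the latter distances are at least $r+\delta$. Take $N=M=1$,
$\beta^\phi_0=\alpha$, $\gamma=\alpha/2$, and $\ell_f=0$. Let $\ell$ be $0$ on the
pairs $(\vec{u}^\phi,\vec{u}^{\phi+1})$ and $1$ elsewhere.

For $t\ge0$, define
\[
c^\phi_t\coloneqq
\begin{cases}
\lfloor(j+1)n\alpha\rfloor-\lfloor jn\alpha\rfloor
 &\text{if }t=jn+\phi\text{ for an integer }j\ge0,\\
0&\text{otherwise}.
\end{cases}
\]
Since $n\alpha\le1$, we have $c^\phi_t\in\{0,1\}$. There are $n$ obstacles.
Obstacle $\phi$ is always forecast to be at $\vec{z}^\phi$, and its true position
at time $t$ is $\vec{z}^\phi-\delta c^\phi_t\vec{v}^\phi$. By the choice of $\delta$,
\[
d(\vec{u}^\phi,\vec{Y}_{t|t-1})=r,\qquad
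d(\vec{u}^\phi,\vec{Y}_t)=r-\delta c^\phi_t,\qquad
s_t(\vec{u}^\phi)=\delta c^\phi_t .
\]
Set $e^\phi_0=c^\phi_0$, which corresponds to a zero margin before the start.

We claim that $e^\phi_t=c^\phi_t$ and $\mathsf{R}^\phi_{t+1|t}=\delta c^\phi_t$
for all $t\ge0$. Suppose that $e^\phi_k=c^\phi_k$ for $0\le k\le t$, and let $m$
be the number of integers $k\in[0,t)$ with $k\equiv\phi\pmod n$. Then $|mn-t|<n$
and $\sum_{k=0}^{t-1}e^\phi_k=\lfloor mn\alpha\rfloor$, so
\[
|\beta^\phi_t-\alpha|=\gamma\bigl|\alpha t-\lfloor mn\alpha\rfloor\bigr|
<\gamma(n\alpha+1)\le\alpha .
\]
As $\alpha\le1/2$, this gives $\beta^\phi_t\in(0,1)$. The
quantile~\eqref{eq:margin} of a single score is therefore that score, that is,
$\mathsf{R}^\phi_{t+1|t}=\delta c^\phi_t$. Because $n\ge2$, the values $c^\phi_t$
and $c^\phi_{t+1}$ are not both $1$. Hence
$e^\phi_{t+1}=\mathbb{I}[c^\phi_{t+1}>c^\phi_t]=c^\phi_{t+1}$, and the claim
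follows by induction.

At time $t$, the input $\phi\equiv t+1\pmod n$ has $c^\phi_t=0$. Its margin is
thus $0$, and it is feasible. If $\vec{x}_t=\vec{u}^t$, it is also the only input
of zero cost. Hence $\vec{x}_t=\vec{u}^t$ for all $t$, and a collision occurs at
time $jn+\phi$ exactly when $c^\phi_{jn+\phi}=1$. The first $Jn$ time steps
therefore contain $n\lfloor Jn\alpha\rfloor$ collisions, and the collision
frequency converges to $n\alpha$.
\end{proof}

\end{document}
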